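# Pooling Raw Samples Is Minimax Optimal for Online Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Vertical federated learning* (VFL) is attractive for *cooperative spectrum sensing* (CSS) because feature embeddings are shorter than raw samples. We ask whether this saving survives when the split model is not convex. Each of $K$ users observes $Q$ raw bits per round and chooses among $N$ feature extractors. The users may run any interactive protocol that sends $B$ bits per round on average over $T$ rounds. In a high-dimensional regime, we prove that the minimax regret is

$$(1+o(1))\sqrt{\frac{K(K-1)\,Q\,T\ln N}{2B}} .$$

This value is attained by pooling the raw samples of a random subset of the rounds. In the worst case, therefore, no exchange of embeddings, gradients or other messages improves on shipping raw data, even in the leading constant. For fixed $K$ and under milder conditions, we obtain the same order of regret for every fusion rule that depends on at least two users, including OR, AND and majority.

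## I. Introduction

In CSS, several *secondary users* (SUs) listen to a licensed band, and a *fusion center* (FC) combines their reports to decide whether a *primary user* (PU) is active [1]. If the detector has to be learned, the SUs can upload their measurements for centralized training. VFL offers an alternative. Each SU trains its own feature extractor, the FC holds a head that fuses the embeddings, and the measurements stay where they were taken.

Wang and Xu [2] introduced *online VFL* (OVFL) for streaming measurements. They prove a regret bound of order $\sqrt T$ plus a quantization term, assuming that the loss is convex in all parameters. In their experiments with split neural networks, OVFL reaches a lower loss per transmitted bit than centralized training.

This leaves the central comparison open. Split networks are not convex, and a centralized learner that is short of bandwidth can simply upload fewer samples. What is the least regret that a bit budget allows for a general split model? Does federation achieve anything that uploading a subsample does not?

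We answer both questions in the minimax sense. Our contributions are as follows.

1. We determine the minimax regret, with its leading constant, in a high-dimensional regime (Theorem 2). There, average regret $\varepsilon$ costs
$$(1+o(1))\cdot (K-1)Q\cdot\frac{K\ln N}{2\varepsilon^2}$$
bits. This is the raw sample size of all SUs but one, multiplied by the centralized sample complexity.
2. We give explicit extractor classes for which every fusion rule that uses two SUs incurs regret $\Omega(\min\{T,\sqrt{QT\log N/B}\})$ (Theorem 3). This is tight for fixed $K$.
3. We prove that regret $\Omega(\sqrt{QT/B})$ is unavoidable even when each SU only has to learn which of $Q$ sub-bands to report (Theorem 4).

The lower bounds allow unlimited interaction, storage and computation, with free labels and a free downlink.

Section II reviews earlier work and Section III sets up the model. Section IV describes the optimal protocol, and Section V states the regret bounds. Section VI interprets them for CSS, and Section VII concludes. All proofs are in the appendices.

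## II. Related Work

### A. Cooperative Spectrum Sensing

Classical hard-decision CSS fuses one-bit reports by the OR, AND or majority rule [1]. VFL was applied to CSS in [3], [4], and the online formulation is due to [2]. These works design particular algorithms and do not bound what all protocols can achieve.

### B. Vertical Federated Learning

Local updates [5] and compressed embeddings [6] reduce the traffic of gradient-based VFL. Chen, Luo and Zhang [7] prove lower bounds on the number of rounds used by a restricted family of algorithms on convex problems. Collina et al. [8] obtain online guarantees with dimension-independent communication under a weak-learning condition on the benchmark. Our results quantify the cost of having no such structure.

The closest information-theoretic result is that of Hadar, Liu, Polyanskiy and Shayevitz [9]. They find the exact communication cost of estimating one correlation between two parties. In their problem, exchanging raw samples has the optimal order but not the optimal constant. We use their main inequality for Theorems 3 and 4. High-dimensional correlation testing and sparse covariance estimation with split features are studied in [10], [11].

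### C. Learning with Limited Information

Our upper bound combines label-efficient prediction [12] with the lazy sampler of [13], and we claim no novelty for it. Shamir [14] proves regret bounds of the form in Theorem 4 when each observation is compressed once and then discarded. Our SUs may keep all their observations and discuss them jointly. Randomness extractors have been used to show that learners need large memory, including for noisy parities [15].

The proof of Theorem 2 uses the density-restoring partition of Göös, Pitassi and Watson [16]. Their lifting theorem, and its extension in [17], require a gadget whose size grows with the input. In our setting that would mean long embeddings and a specially chosen head. We keep one-bit embeddings and place the gadget in the unknown parameters of the extractors. We also use standard ideas from seeded extraction [18], soft covering [19] and small-bias spaces [20].

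## III. System Model

There are $K\ge2$ SUs and one FC. In round $t=1,\dots,T$, SU $k$ observes a raw sample $x_k^t\in\{0,1\}^Q$. The label $y^t\in\{\pm1\}$ is the state of the PU. The stream is arbitrary but fixed in advance.

SU $k$ has a publicly known class $\mathcal H_k$ of at most $N$ extractors $h_k:\{0,1\}^Q\to\{\pm1\}$, where $N\ge2$. The head is a map $g:\{\pm1\}^K\to\{\pm1\}$. A split model $\Theta=(h_1,\dots,h_K)$ predicts $\Theta(x)=g(h_1(x_1),\dots,h_K(x_K))$. There are at most $e^{\Lambda}$ models, where

$$\Lambda=K\ln N .$$

The SUs communicate over a channel that everyone hears, and all randomness is shared. In each round the FC announces a decision $\hat y^t\in\{\pm1\}$, after which $y^t$ is revealed to all at no cost. Messages may be sent before and after the decision, and may depend on everything the sender has seen. The order of speakers and the FC's decisions are functions of the messages, the past labels and the shared randomness. At most $BT$ bits may be sent in total. The FC holds nothing private, so its own transmissions need not be counted.

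The regret of a protocol on a stream is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathbf 1\{\hat y^t\ne y^t\}-\min_\Theta\sum_{t=1}^T\mathbf 1\{\Theta(x^t)\ne y^t\}.$$

When $\hat y^t$ is the output of a current model $\Theta^t$, this is the regret of [2] for the detection loss. Our lower bounds allow decisions of any form. The minimax regret for the head $g$ is

$$\mathcal R_g=\sup_{\mathcal H_1,\dots,\mathcal H_K}\ \inf_{\text{protocols}}\ \sup_{\text{streams}}\ \mathrm{Reg}_T .$$

We write $\oplus$ for the parity head $g(z)=\prod_k z_k$. Throughout, $\log$ has base 2, $[n]=\{1,\dots,n\}$, and distances between distributions are in total variation.

## IV. Subsampled Centralized Learning

The protocol has one parameter, the number $p\le T$ of pooled samples. Divide time into $p$ frames of length $\lceil T/p\rceil$, padded at the end with dummy rounds of zero loss. Put $\eta=\sqrt{8\Lambda/p}$.

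> **Algorithm 1.** Let $w^1$ be the uniform distribution on models. For each frame $j=1,\dots,p$:
>
> 1. Draw $\Theta^j\sim w^j$ using shared randomness.
> 2. In every round of the frame, the SUs send their embeddings under $\Theta^j$, and the FC applies $g$.
> 3. At the end of the frame, choose one of its rounds uniformly at random. The SUs send their raw samples from that round.
> 4. Let $\ell_j(\Theta)$ be the loss of $\Theta$ on that round, and set $w^{j+1}(\Theta)\propto w^j(\Theta)e^{-\eta\ell_j(\Theta)}$.

*Hub variant.* SU $K$ withholds its raw sample in step 3 and maintains the weights alone. After frame $j$ it keeps $\Theta^j$ with probability $e^{-\eta\ell_j(\Theta^j)}$, and otherwise redraws from $w^{j+1}$. It sends one flag bit per frame, and the index of the new model after a redraw. It makes at most $2\eta p$ redraws and then keeps its last model.

## V. Regret Analysis

### A. The upper bound

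**Theorem 1.** *For every head and all extractor classes, Algorithm 1 uses at most $KQp+KT$ bits and has*

$$\mathrm{Reg}_T\le\lceil T/p\rceil\sqrt{p\Lambda/2}.$$

*The hub variant uses at most $(K-1)Qp+KT+p+O(\Lambda\sqrt{p\Lambda})$ bits. Its regret exceeds the same bound by at most $Te^{-\sqrt{p\Lambda}/2}$.*

*Proof.* See Appendix A.

The proof works for any loss in $[0,1]$ and any family of at most $e^\Lambda$ split models, including those with trainable heads. For longer embeddings, $KT$ is replaced by their total length.

### B. The exact minimax regret

Let

$$m=\frac{BT}{(K-1)Q},\qquad \lambda=\log(KQT).$$

Thus $m$ is the number of rounds whose raw samples the budget can bring to one SU. We consider a sequence of parameter values, along which $K$ may vary, satisfying three assumptions.

**Assumption 1.** $\Lambda=o(m)$ and $m=o(T)$.

**Assumption 2.** $\lambda=o(\min\{Q,\ln N\})$.

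**Assumption 3.** $T\lambda=o(Q\ln N)$.

Assumption 1 says that the budget is large enough for learning but too small for uploading everything. Assumption 2 says that samples and extractors have more than logarithmic description length. Assumption 3 keeps the horizon below the product of those two lengths. For example, all three hold for fixed $K$ when $\log N=Q$, $T\approx Q^{1.9}$ and $B=\sqrt Q$.

**Theorem 2.** *Let*

$$\rho=T\sqrt{\frac{\Lambda}{2m}}=\sqrt{\frac{K(K-1)QT\ln N}{2B}}.$$

*Under Assumptions 1–3,*

$$(1-o(1))\,\rho\ \le\ \mathcal R_\oplus\ \le\ \max_g\mathcal R_g\ \le\ (1+o(1))\sqrt{\tfrac K{K-1}}\;\rho .$$

*If in addition $\ln N=O(Q)$ or $K\to\infty$, then both $\mathcal R_\oplus$ and $\max_g\mathcal R_g$ equal $(1+o(1))\rho$.*

*Proof.* See Appendices B–F.

The lower bound has three ingredients.

- Every transcript can be refined so that at most about $m$ rounds are fully exposed, while in each other round at least two SUs retain entropy (Lemma 4).
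- A short part of the extractor's parameter turns that entropy into jointly uniform embeddings (Lemma 2). Unexposed rounds then give no usable evidence that a good model exists.
- The rest of the parameter is a sign mask, which hides the good model on every set of about $m$ rounds (Lemma 3).

### C. Arbitrary fusion rules

The next result needs neither the parity head nor Assumption 3.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Suppose that $g$ depends on at least two inputs, $B\le cQ$, $\log N\le cT$ and $\log(QT)\le c\min\{Q,\log N\}$. Then*

$$\mathcal R_g\ge c\min\Big\{T,\sqrt{QT\log N/B}\Big\}.$$

*Proof.* See Appendices G and H.

For $B\ge2K$, Theorem 1 with $p=\lfloor BT/(2KQ)\rfloor$, or the trivial bound $T$ when $p=0$, matches this within a factor $O(K)$. The condition on $g$ is necessary. If the head reads only one SU, that SU can learn alone, with regret $O(\sqrt{T\log N})$ at one bit per round.

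Our last result concerns *band selection*. Here a raw sample consists of $Q$ hard decisions, one per sub-band, and each $\mathcal H_k$ consists of the $Q$ coordinate maps.

**Theorem 4.** *There is a universal constant $c>0$ with the following property. Suppose that $g$ depends on at least two inputs, $Q\ge2$, and $\log(QT)\le BT/Q\le cT$. Then every protocol for band selection has $\mathrm{Reg}_T\ge c\sqrt{QT/B}$ on some stream.*

*Proof.* See Appendix I.

For $B\ge 2K$, this is tight within a factor $O(K\sqrt{\log Q})$.

## VI. Implications for Spectrum Sensing

**Benchmarks.** At a given budget, the appropriate centralized benchmark is Algorithm 1. Any advantage of VFL over it must come from structure in the data or the model, such as convexity. Short embeddings alone do not provide one, since they are single bits in all our lower bounds.

**Impact of quantizers and local epochs.** The converses cover every quantizer, every form of error feedback and any number of local iterations. None of these changes the minimax regret.

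**Impact of bandwidth.** With all data pooled, exponential weights guarantees regret $\sqrt{T\Lambda/2}$. The value $\rho$ exceeds this by exactly the factor $\sqrt{(K-1)Q/B}$.

**Scope.** These are worst-case statements, and they do not contradict the experiments in [2]. The hard classes in Theorem 2 are obtained by the probabilistic method and read a time stamp in the sample. The classes in Theorems 3 and 4 are explicit.

## VII. Conclusion

For general split models, the minimax use of a limited channel is to send whole raw samples from a few rounds. We proved this with the exact constant in a high-dimensional regime. For fixed $K$, we also proved it up to constants for every rule that fuses two SUs.

Three questions remain. The first is whether Assumption 3 can be removed from Theorem 2. The second is to close the factor $\sqrt{K/(K-1)}$ when $K$ is fixed and $\ln N\gg Q$. The third is to find the leading constant and the dependence on $K$ for particular heads such as majority.

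## Appendix A. Proof of Theorem 1

Exponential weights [12, Theorem 2.2] gives, for every model $\Theta$,

$$\sum_{j=1}^p\big(\langle w^j,\ell_j\rangle-\ell_j(\Theta)\big)\le\frac\Lambda\eta+\frac{\eta p}8=\sqrt{p\Lambda/2}.$$

The round chosen in frame $j$ is uniform and independent of $(w^j,\Theta^j)$. Hence $\lceil T/p\rceil$ times the expectation of the $j$-th summand is the regret against $\Theta$ in that frame. This proves the first bound.

Consider the hub variant without its cap, and condition on the chosen rounds. Let $Z=\sum_\Theta w^j(\Theta)e^{-\eta\ell_j(\Theta)}$. If $\Theta^j\sim w^j$, then $\Theta^{j+1}=\Theta$ with probability

$$w^j(\Theta)e^{-\eta\ell_j(\Theta)}+(1-Z)\,w^{j+1}(\Theta)=w^{j+1}(\Theta).$$

So the expected loss is unchanged. Each frame causes a redraw with conditional probability at most $\eta$. By the Chernoff bound, the cap takes effect with probability at most $e^{-\eta p/3}\le e^{-\sqrt{p\Lambda}/2}$, and it then costs at most $T$. A model index has $O(\Lambda)$ bits, which gives the stated bit count. ∎

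## Appendix B. Proof of Lemma 1

All the lower bounds compare two random streams with the same raw samples. Under the *null law* $P_0$, the labels are independent fair signs. Under the *planted law* $P_1$, a sign function $F$ is drawn at random. Given $F$ and the samples, the labels are independent with means $\epsilon F(x^t)$. Given $F$, the density with respect to $P_0$ is

$$\prod_t\big(1+\epsilon y^tF(x^t)\big).\tag{1}$$

The *gain* of a predictor over $n$ rounds is $G=\sum_t\hat y^ty^t$, and its loss is $(n-G)/2$. The worst-case regret is therefore at least half the difference, under $P_1$, between the expected gain of a model chosen as a function of $F$ and that of the protocol.

**Lemma 1.** *For every protocol and every $\zeta>0$,*

$$P_0(G\ge\zeta\epsilon n)\le e^{-\zeta^2\epsilon^2n/2},\qquad \mathbb E_1G\le\zeta\epsilon n+\epsilon n\,P_1(G\ge\zeta\epsilon n)+\sqrt n/2 .$$

*Proof.* Under $P_0$ the terms of $G$ are independent fair signs, so the first bound is Hoeffding's inequality. Under $P_1$ each term has conditional mean at most $\epsilon$. Thus $G-\epsilon n$ is bounded above by a centered martingale of variance at most $n$, and $\mathbb E_1(G-\epsilon n)_+\le\sqrt n/2$. Finally,

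$$G\le\zeta\epsilon n+\epsilon n\mathbf 1\{G\ge\zeta\epsilon n\}+(G-\epsilon n)_+ .\qquad∎$$

## Appendix C. Proof of Lemma 2

In Appendices C–F, Assumptions 1–3 hold and $\gamma\in(0,1/10)$ is fixed. All statements apply sufficiently far along the parameter sequence. Put

$$q=Q-\lceil\log T\rceil,\quad \mathcal C=\{0,1\}^q,\quad n=\lfloor\gamma Q\rfloor,\quad L=8^n,\quad M=(KQT)^3 .$$

Divide $[T]$ into $s=\lceil T/n\rceil$ blocks of at most $n$ rounds, and let $j(t)$ be the block containing $t$. For $S\subseteq[T]$, call a random vector $c\in\mathcal C^S$ *spread* if

$$\Pr(c^{S'}=\alpha)\le L^{-|S'|}\quad\text{for all }S'\subseteq S\text{ and }\alpha\in\mathcal C^{S'}.$$

**Lemma 2.** *There is a table $\phi:[M]\times[T]\times\mathcal C\to\{\pm1\}$ with the following property. Let $S\subseteq[T]$, let $c\in\mathcal C^S$ be spread, and let $b\in[M]^s$ be uniform and independent of $c$. Set $u^t=\phi(b_{j(t)},t,c^t)$. Then $(b,(u^t)_{t\in S})$ is within $\gamma/K$ of uniform.*

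*Proof.* Let $J=4^n$ and $\delta=\gamma/(2KT)$.

*Step 1: choosing the table.* Let $U$ be a nonempty subset of one block. A *list* consists of $J$ vectors $c_1,\dots,c_J\in\mathcal C^U$, any two of which differ in every coordinate. We want the following property.

> $(\ast)$ For every $U$ and every list, the pair $\big(\beta,(\phi(\beta,t,c_i^t))_{t\in U}\big)$ is within $\delta$ of uniform when $(\beta,i)$ is uniform on $[M]\times[J]$.

Choose $\phi$ uniformly at random. Fix $U$, a list, and a test set in $[M]\times\{\pm1\}^U$. The $MJ$ output vectors use disjoint table entries, so they are independent and uniform. By Hoeffding's inequality, the test's frequency exceeds its uniform measure by more than $\delta$ with probability at most $e^{-2\delta^2MJ}$.

There are at most $T2^n$ sets $U$, at most $2^{qnJ}$ lists and at most $2^{M2^n}$ tests. We have $\delta^2M\ge\gamma^2Q^3/4\gg qn$, and $\delta^22^n\to\infty$ by Assumption 2. So the union bound tends to zero, and we fix a table satisfying $(\ast)$.

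*Step 2: an auxiliary hash.* Given the law of $c$, take independent uniformly random maps $\psi^t:\mathcal C\to\mathbb Z_J$ and put $v^t=\psi^t(c^t)$. Let $\tilde c$ be an independent copy of $c$. Then

$$\mathbb E_\psi\big[1+\chi^2(v\,\|\,\text{uniform})\big]=\mathbb E\,J^{|\{t:\,c^t=\tilde c^t\}|}\le\sum_{S'\subseteq S}(J/L)^{|S'|}\le(1+2^{-n})^T=1+o(\delta^2).$$

The probability that some $\psi^t$ is not onto is at most $TJ(1-1/J)^{2^q}=o(1)$. We can therefore fix onto maps for which $v$ is within $\delta$ of uniform. These maps depend on the law of $c$ and appear only in the analysis.

*Step 3: replacing hashes by outputs.* Use subscripts for blocks. Let $\Delta_j$ be the distance of $(b_{\le j},u_{\le j},v_{>j})$ from uniform, so that $\Delta_0\le\delta$. We show that $\Delta_j\le\Delta_{j-1}+\delta$. This is immediate if block $j$ misses $S$, so assume that it does not.

Let $V=(b_{<j},u_{<j},v_{>j})$, and let $c_{(j)}$ be the part of $c$ in block $j$. Change the law of $(V,c_{(j)})$ by making $(V,v_j)$ exactly uniform while keeping the conditional law of $c_{(j)}$ given $(V,v_j)$. Where that conditional law is undefined, use any preimage of $v_j$. The change has size $\Delta_{j-1}$.

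Condition on $V$ under the new law. Draw a uniform hash vector $w$, and for each $i\in\mathbb Z_J$ draw a copy of $c_{(j)}$ conditioned on having hash $w+(i,\dots,i)$. These copies form a list, and a uniformly chosen member has the law of $c_{(j)}$. The seed $b_j$ is independent of all this. By $(\ast)$ and convexity, $(b_j,u_j)$ is within $\delta$ of uniform given $V$, which proves the claim.

Hence $\Delta_s\le(s+1)\delta\le\gamma/K$. ∎

## Appendix D. Proof of Lemma 3

Put

$$m'=\frac m{1-4\gamma},\qquad \epsilon^2=\frac{2(1-3\gamma)\Lambda}{m'},\qquad N_0=\lceil N^{1-\gamma}\rceil .$$

The assumptions give $\epsilon\to0$ and $\Lambda\to\infty$.

**Lemma 3.** *There are masks $\omega_k(a,\cdot)\in\{\pm1\}^T$, for $k\in[K]$ and $a\in[T^2N_0]$, with the following property. For every $I\subseteq[T]$ with $|I|\le m'$ and every $\sigma\in\{\pm1\}^I$,*

$$\mathbb E_{a_1,\dots,a_K}\prod_{t\in I}\Big(1+\epsilon\sigma^t\prod_k\omega_k(a_k,t)\Big)\ge1-2\gamma,$$

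*where the $a_k$ are independent and uniform.*

*Proof.* Choose all mask entries independently and uniformly, and fix $I$ and $\sigma$. Divide each SU's masks into $T^2$ groups of size $N_0$, indexed by $\mathbb Z_{T^2}$.

For a choice of one group per SU, let $Y$ be the average of the product over the $N_0^K$ corresponding tuples. Distinct tuples differ in at least one mask, so their sign vectors $(\prod_k\omega_k(a_k,t))_{t\in I}$ are pairwise independent and uniform. Thus $Y$ averages pairwise independent copies of $W=\prod_{t\in I}(1+\epsilon\xi^t)$, where $\xi$ is a uniform sign vector.

Let $\widetilde W=W\,\mathbf 1\{\ln W\le(1-2\gamma)\Lambda\}$. Then $\mathbb E\widetilde W$ is the probability of the indicated event when the $\xi^t$ are independent with mean $\epsilon$. Under that law, $\ln W$ has variance $O(\Lambda)$ and mean at most

$$(1+o(1))\,m'\epsilon^2/2=(1-3\gamma+o(1))\Lambda .$$

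Chebyshev's inequality gives $\mathbb E\widetilde W=1-o(1)$. The average of the truncated copies has variance at most $e^{(1-2\gamma)\Lambda}/N_0^K\le e^{-\gamma\Lambda}$. It follows that $\mathbb E\min\{Y,1\}\ge1-\gamma$, uniformly in $I$ and $\sigma$.

Partition $\mathbb Z_{T^2}^K$ into cosets of the subgroup generated by $(1,\dots,1)$. The $T^2$ variables $Y$ in one coset use disjoint masks and are independent. By Hoeffding's inequality applied to $\min\{Y,1\}$, their average is below $1-2\gamma$ with probability at most $e^{-2\gamma^2T^2}$.

There are at most $T^{2K}\le e^\Lambda\le e^T$ cosets and at most $3^T$ pairs $(I,\sigma)$. A union bound, followed by averaging over the cosets, completes the proof. ∎

## Appendix E. Proof of Lemma 4

Let the raw sample be $x_k^t=(t,c_k^t)$, where the *cells* $c_k^t\in\mathcal C$ are independent and uniform. Fix the labels and the shared randomness. The protocol is then deterministic, and its transcripts partition the cell arrays into at most $2^{BT}$ product sets $A_1\times\dots\times A_K$.

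A *box* is a product set together with a collection of *pinned* cells, on which all its members agree. The other cells are *free*. A round is *exposed* if all its $K$ cells are pinned.

**Lemma 4.** *The transcript partition can be refined into boxes such that:*

1. *under the uniform law on any box, the free cells of each SU are spread;*
2. *every round is either exposed or has at least two free cells;*
3. *the boxes with more than $m'$ exposed rounds have total probability $o(1)$, uniformly over protocols, labels and shared randomness.*

*Proof.* Define the *deficiency* of a box to be

$$q\cdot(\text{number of free cells})-\log|\text{box}|.$$

It is never negative. Let $\beta=2^{-2\lambda}$. Initially nothing is pinned, and with probability at least $1-\beta$ the deficiency is at most $BT+2\lambda$. We use two operations, the first of which is the partition of [16].

*Restore SU $k$.* Choose an inclusion-maximal set $S$ of its free cells, possibly empty, on which some value is taken by at least an $L^{-|S|}$ fraction of $A_k$. Split off the members taking that value, with $S$ pinned. Repeat with the remainder in place of $A_k$ until nothing is left. By maximality, every part is spread on its free cells.

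Suppose that a part is split off when a fraction $f$ of the original set remains. The deficiency then changes by at most $\log(1/f)-|S|(q-3n)$. The parts with $f<\beta$ have total conditional probability at most $\beta$.

*Open a cell.* Split according to the value of the cell, and pin it. A value of conditional probability $f$ changes the deficiency by $\log(1/f)-q$. This exceeds $2\lambda$ with probability at most $\beta$.

First restore every SU. Then, while some round has exactly one free cell, open that cell and restore its owner. Each opening exposes a new round, so the process ends, and properties 1 and 2 then hold.

Suppose that $e$ rounds are exposed at the end. There were at most $K+2e$ operations. Each exposed round contains at most one opened cell, so the restorations pinned at least $(K-1)e$ cells. Outside an event of probability $(1+K+2T)\beta=o(1)$,

$$0\le BT+2\lambda(1+K+2e)-(K-1)\,e\,(q-3n).$$

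Since $q-3n\ge(1-3\gamma-o(1))Q$, $\lambda=o(Q)$ and $m\to\infty$, this gives $e\le m'$. ∎

## Appendix F. Proof of Theorem 2

*Upper bounds.* Assumptions 1 and 3 give $KT=o(BT)$. Algorithm 1 with $p=\lfloor(1-\gamma)m(K-1)/K\rfloor$ therefore fits the budget.

If $\ln N=O(Q)$, then $\Lambda\sqrt{m\Lambda}=m\Lambda\sqrt{\Lambda/m}=o(BT)$. Also $m=o(BT)$, so the hub variant fits with $p=\lfloor(1-\gamma)m\rfloor$.

In both cases Theorem 1 gives regret at most $(1+o(1))T\sqrt{\Lambda/(2p)}$. Letting $\gamma\to0$ proves the upper bounds.

*The hard classes.* For $a\in[T^2N_0]$ and $b\in[M]^s$, give SU $k$ the extractor

$$h_{k,a,b}(t,c)=\omega_k(a,t)\,\phi(b_{j(t)},t,c).$$

Assumptions 2 and 3 give $\log(T^2M^s)=O(\lambda(1+T/Q))=o(\ln N)$. Each class therefore has at most $N$ members.

Draw the raw samples as in Appendix E. Under $P_1$, each SU receives independent uniform parameters $(a_k,b_k)$, and $F(x)=\prod_kh_{k,a_k,b_k}(x_k)$. This $F$ is a split model with the parity head, and its expected gain is $\epsilon T$.

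*The likelihood ratio of a box.* Fix the shared randomness, the labels, and a box from Lemma 4 whose set $I$ of exposed rounds has size at most $m'$. Fix also the parameters $\mathbf a=(a_k)$ and $\mathbf b=(b_k)$, and put

$$u_k^t=\phi(b_{k,j(t)},t,c_k^t),\qquad D^t=1+\epsilon y^t\prod_k\omega_k(a_k,t)\,u_k^t .$$

By (1), the planted-to-null likelihood ratio of the labels and the box is the average of $\prod_tD^t$ over the box.

Under the uniform law on the box, the SUs are independent. Let $f_k$ be the density, relative to uniform, of the signs $u_k^t$ at the free cells of SU $k$. Let $d_k(b_k)$ be the distance of their law from uniform. This distance does not depend on $\mathbf a$, and Lemma 2 gives $\mathbb E\,d_k(b_k)\le\gamma/K$.

Let $\nu$ be the measure on all the free signs with density $\prod_{t\notin I}D^t$ relative to uniform, where pinned signs are treated as constants. Each round outside $I$ has free cells from two different SUs. Hence $\nu$ is a probability measure, and under $\nu$ the free signs of any single SU are uniform.

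The likelihood ratio equals $\big(\prod_{t\in I}D^t\big)\,\mathbb E_\nu\prod_kf_k$. Since $\prod_kf_k\ge1-\sum_k(1-f_k)_+$, it is at least

$$\Big(\prod_{t\in I}D^t\Big)\Big(1-\sum_kd_k(b_k)\Big)_+ .$$

Average first over $\mathbf a$, using Lemma 3 with $\sigma^t=y^t\prod_ku_k^t$, and then over $\mathbf b$. The likelihood ratio of $P_1$ to $P_0$ on these labels and this box is at least $(1-2\gamma)(1-\gamma)\ge1-3\gamma$.

*The regret.* By property 3 of Lemma 4, the laws of (shared randomness, labels, box) under $P_0$ and $P_1$ are within $3\gamma+o(1)$ of each other. This triple determines the protocol's gain $G$. Since $\epsilon^2T\to\infty$, Lemma 1 over all $T$ rounds, with $\zeta=\gamma$, gives $\mathbb E_1G\le(4\gamma+o(1))\epsilon T$. Therefore

$$\mathcal R_\oplus\ge(1-4\gamma-o(1))\frac{\epsilon T}2=(1-4\gamma-o(1))\sqrt{(1-3\gamma)(1-4\gamma)}\;\rho .$$

Letting $\gamma\to0$ completes the proof. ∎

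## Appendix G. Proof of Lemma 5

The local notation of Appendices C–F is no longer in force.

Suppose that $g$ depends on at least two inputs. If all its mixed second differences vanished, it would be a sum of one-variable functions, and it would then take at least three values. So we can fix all inputs but two, say those of SUs 1 and 2, in such a way that the restriction $g(u,v)$ has

$$\theta=\tfrac14\sum_{u,v\in\{\pm1\}}uv\,g(u,v)\ne0 .$$

A sum of four signs is even, so $|\theta|\ge1/2$. The other SUs receive constant samples and have an extractor that returns their fixed input.

Let $(h_a)$ be a family of balanced sign functions on a finite set. For $n$ rounds, give SUs 1 and 2 independent uniform samples from that set. Draw $a$ uniformly, and put

$$u^t=h_a(x_1^t),\qquad v^t=h_a(x_2^t),\qquad F(x^t)=\operatorname{sign}(\theta)\,u^tv^t .$$

Under $P_1$, the model in which both SUs use $h_a$ has expected gain $\epsilon|\theta|n\ge\epsilon n/2$.

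Consider a protocol with at most $C$ bits. Given the labels and the shared randomness, each node $\pi$ of its tree corresponds to a product set $A_\pi\times A'_\pi$. Let $f_\pi$ be the density of $u$, relative to uniform, when the samples of SU 1 are uniform on $A_\pi$. Define $f'_\pi$ for $v$ in the same way. Both depend on $a$.

For $\ell\ge 0$, an *$\ell$-leak* occurs if the run visits a node with $f_\pi(u)>2^\ell$ or $f'_\pi(v)>2^\ell$.

**Lemma 5.** *Let $\mathcal E$ be an event determined by the transcript, the labels and the shared randomness. If $P_0(\mathcal E)+P_0(\ell\text{-leak})\le\beta<1$, then*

$$P_1(\mathcal E)\le\frac{1+\epsilon^2\big(2\ell+\log(C+1)\big)}{\log(1/\beta)} .$$

*Proof.* We use the following result [9, inequality (10)]. Let two parties hold uniform sign strings $X,Y$ whose coordinate pairs are independent with correlation $\epsilon$. For every private-coin interactive protocol with transcript $\Pi$,

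$$D(P_\epsilon^\Pi\,\|\,P_0^\Pi)\le\epsilon^2\,I_\epsilon(\Pi;X,Y),\tag{2}$$

where the subscript is the correlation.

Condition on $a$, the labels and the shared randomness. Their joint law is the same under $P_0$ and $P_1$. Under $P_1$, the strings $u$ and $(\operatorname{sign}(\theta)y^tv^t)_t$ have correlation $\epsilon$. Each SU's samples are uniform given its own string, so they can be regarded as private randomness.

Modify the protocol so that a sender whose next bit would cause a leak sends a halting symbol instead. Each modified transcript then ends at a distinct node $\pi$ of the original tree. Let $p_\pi$ be the null probability that the original protocol visits $\pi$.

Given $(u,v)$, the original protocol visits $\pi$ with probability $p_\pi f_\pi(u)f'_\pi(v)$. The modified protocol therefore ends there with probability at most $2^{2\ell}p_\pi$. Since $\sum_\pi p_\pi\le C+1$, the modified transcript carries at most $2\ell+\log(C+1)$ bits of information about $(u,v)$, under any input law.

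Apply (2) and average over the conditioning. Let $\mathcal E'$ be the event that the modified protocol halts early, or finishes with $\mathcal E$. Then $P_0(\mathcal E')\le\beta$ and $P_1(\mathcal E')\ge P_1(\mathcal E)$. By data processing, the divergence is at least $P_1(\mathcal E')\log(1/\beta)-1$. ∎

## Appendix H. Proof of Theorem 3

Take $c$ sufficiently small and let $\mu=BT/Q$. Raising $B$ only helps the learner, so we may assume that $\log N\le\mu\le cT$. Put

$$r=\lceil20\log(QT)\rceil,\quad d=\Big\lfloor\frac Q{2r}\Big\rfloor,\quad q=rd,\quad s=\Big\lfloor\frac{\log N}{2r}\Big\rfloor,\quad n=\Big\lfloor\frac Ts\Big\rfloor .$$

The hypotheses give $r\ge200$, $q\ge Q/4\ge4r$, $1\le s\le T$ and $\mu/s\ge2r$.

*The classes.* Let $\mathbb F=\mathbb F_{2^r}$, with trace map $\operatorname{Tr}:\mathbb F\to\mathbb F_2$. For $a=(\alpha,\alpha')\in\mathbb F\times\mathbb F^*$ and $z\in\mathbb F^d$, define

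$$h_a(z)=(-1)^{\operatorname{Tr}\left(\alpha'\sum_{i=0}^{d-1}z_i\alpha^i\right)} .$$

Every $h_a$ is balanced. A nonzero polynomial of degree below $d$ has fewer than $d$ roots, so

$$\mathbb E_a\,h_a(z)h_a(z')\le d2^{-r}\qquad(z\ne z').\tag{3}$$

Use $s$ phases of $n$ rounds. A raw sample of SU 1 or SU 2 consists of the phase number and a uniform $z\in\mathbb F^d$, which fits in $Q$ bits. An extractor chooses one $a$ for each phase, so there are at most $2^{2rs}\le N$ extractors.

Plant an independent $a$ in each phase, as in Appendix G, with $\epsilon^2=10^{-6}rs/\mu$. For small $c$ we have $\epsilon^2n\ge64r$. Any leftover rounds receive fair labels.

Fix a phase and condition on everything before it. Cut the protocol off if it tries to send more than $C=\lfloor64BT/s\rfloor\le QT$ bits in this phase. Put $j=\lceil2(C+2r)/q\rceil$ and $\ell=j+3$.

*Leaks are rare under $P_0$.* Let $A\subseteq(\mathbb F^d)^n$ have density at least $2^{-C-r}$. Let $z=(z^1,\dots,z^n)$ be uniform on $A$, and let $a$ be independent and uniform. At step $t$, call a value *heavy* if its conditional probability given $z^{<t}$ exceeds $2^{-r}$, and *light* otherwise.

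Each step has at most $2^r$ heavy values. Comparing with the uniform law on $(\mathbb F^d)^n$, the probability that $z$ takes at least $j$ heavy values is at most

$$2^{C+r}(n2^{r-q})^j\le2^{C+r-jq/2}\le2^{-r}.$$

Define $\kappa_t=\sum_{w\text{ light}}\Pr(z^t=w\mid z^{<t})\,h_a(w)$. By (3), $\mathbb E_a\kappa_t^2\le(1+d)2^{-r}\le Q2^{-r}$.

Call $(a,z)$ *good* if fewer than $j$ of the values $z^t$ are heavy and $|\kappa_t|\le1/n$ for all $t$. By Markov's inequality, it is bad with probability at most $2^{-r}+n^3Q2^{-r}\le2T^3Q2^{-r}$.

Fix $a$ and a string $u$. Define

$$V_t=\begin{cases}1,&z^t\text{ heavy},\\ (1+u^th_a(z^t))\,\mathbf 1\{|\kappa_t|\le1/n\},&z^t\text{ light}.\end{cases}$$

Then $\mathbb E[V_t\mid z^{<t}]\le1+1/n$, so $\mathbb E\prod_tV_t\le3$. If $(a,z)$ is good and produces $u$, then $\prod_tV_t\ge2^{n-j}$. Good sequences thus contribute at most $3\cdot2^j$ to the density of $u$.

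Whenever that density exceeds $2^\ell=8\cdot 2^j$, at least half of it comes from bad sequences. The probability of producing such a string is therefore at most $4T^3Q2^{-r}$.

At each depth of the protocol tree, the nodes of probability below $2^{-C-r}$ have total probability at most $2^{-r}$. At every other node, the preceding bound applies to both SUs. Hence

$$P_0(\ell\text{-leak})\le9(C+1)T^3Q\,2^{-r}\le2^{-r/2}.$$

*The regret.* Let $\mathcal E$ be the event that the phase is not cut off and has gain at least $\epsilon n/8$. Lemma 1 gives $P_0(\mathcal E)\le2^{-r/2}$. Also $\ell\le512\mu/s+5$, so $2\ell+\log(C+1)\le1100\mu/s$. By Lemma 5,

$$P_1(\mathcal E)\le\frac{1+0.0011\,r}{r/2-1}\le\frac1{64}.$$

In every run of the original protocol, at most $s/64$ phases use more than $C$ bits. Averaged over the phases, the probability of gain at least $\epsilon n/8$ is thus at most $1/32$. By Lemma 1, the protocol's expected total gain is at most

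$$s\big(\epsilon n/8+\epsilon n/32+\sqrt n/2\big)\le s\epsilon n/4 .$$

The planted model has expected gain at least $s\epsilon n/2$. Using $sn\ge T/2$ and $rs\ge(\log N)/4$, we obtain

$$\mathcal R_g\ge\frac{\epsilon T}{16}\ge\frac T{32000}\sqrt{\frac{\log N}\mu}.\qquad∎$$

## Appendix I. Proof of Theorem 4

Apply Appendix G to the coordinate maps $h_a$, $a\in[Q]$, with $n=T$ and $C=\lfloor BT\rfloor$. Put $\mu=BT/Q\ge1$, $\ell=2^{70}\mu$ and $\epsilon^2=1/(3\ell)$.

Work under $P_0$, and fix $a$, the labels and the shared randomness. Given $u$, node $\pi$ is visited with probability $p_\pi f_\pi(u)$. Along the run, $1/f_\pi(u)$ is therefore a supermartingale, and $\log f_\pi(u)$ is a submartingale whose final expectation is $I(\Pi;u)$.

Stop when $\log f_\pi(u)$ first exceeds $\ell$, or at the end of the run. The negative part of the stopped value has expectation at most $\mathbb E[1/f_\pi(u)]\le1$. By optional stopping and Markov's inequality, SU 1 causes a leak with probability at most $(I(\Pi;u)+1)/\ell$. The same holds for SU 2.

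As $a$ ranges over $[Q]$, the $2Q$ strings $u,v$ are independent. Their mutual informations with $\Pi$ therefore sum to at most $C$, and

$$P_0(\ell\text{-leak})\le(\mu+2)/\ell\le2^{-68}.$$

For small $c$, the quantity $\epsilon^2T$ is large enough that $\sqrt T/2\le\epsilon T/16$ and, by Lemma 1, $P_0(G\ge\epsilon T/8)\le2^{-68}$. Since $\log(C+1)\le\mu$, Lemma 5 gives

$$P_1(G\ge\epsilon T/8)\le2/67<1/32 .$$

Lemma 1 now bounds the protocol's expected gain by $\epsilon T/4$, while the planted model has expected gain at least $\epsilon T/2$. On some stream, the regret is therefore at least $\epsilon T/8\ge c\sqrt{QT/B}$. ∎
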